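# Great Expectations: Attaining the Minimax Regret in Offline Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm must sell a fixed inventory using historical data in which some prices never appear. Bian, Wang and Qi (2024) proposed minimizing worst-case regret in this setting and gave a rule that does so one period at a time. We address the problem over the whole season, among all randomized, history-dependent policies. Let $K$ be the number of prices and $L$ the inventory, in units of the largest one-period demand. For every pattern of missing prices and every horizon, the minimax regret equals the value of a deterministic game up to $O(\sqrt{KL\log L})$. For each fixed $\varepsilon>0$, we construct in polynomial time a policy whose worst-case regret is at most $1+\varepsilon$ times the minimax regret, plus this remainder and a sampling error. Both results allow a floor on worst-case revenue, so they describe the entire trade-off between pessimism and opportunism. Some additive remainder is unavoidable: coming within any constant factor of the minimax regret is NP-hard, even with five periods and one missing price.

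**Keywords:** Offline dynamic pricing; Partial identification; Minimax regret; Approximation scheme; Hardness of approximation

## 1 Introduction

Firms often set prices from past records, and these records contain only the prices that someone chose to post. Since demand falls with price, demand at a missing price lies between the demands at its observed neighbors. More data of the same kind cannot close this interval.

Bian, Wang and Qi (2024) formulated this problem for a seller with limited inventory and time-varying demand. They distinguish a pessimist, who maximizes worst-case revenue, from an opportunist, who minimizes worst-case regret. The pessimist's problem is a robust dynamic program. The opportunist's is harder, because regret compares the firm with an informed seller who faces the same demand but holds a different inventory. Their opportunistic rule minimizes regret within each period, given a worst-case continuation value. Their bounds do not compare it with the best possible policy, and we show that it can be worse by an arbitrarily large factor.

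This leaves the opportunist's question open. How small can worst-case regret over the season be, and can a policy that achieves it be computed? We answer both parts to first order in the inventory, instance by instance.

***Managerial insights.*** A firm need not choose between the two attitudes. It can name the expected revenue it must protect and nearly minimize regret subject to that floor. The resulting policy maintains a bid price, randomizes over the prices above it, and adjusts it using realized sales.

### 1.1 Main Results and Contributions

First, we characterize the minimax regret (Theorem 1). Up to $O(\sqrt{KL\log L})$, it is the value of a game with no randomness and no hidden information. The remainder does not depend on the horizon, while the value itself can be of order $L$. The lower bound applies to every learning method and every sample size.

Second, we give an approximation scheme that runs on the offline data (Theorem 2). The natural state of the game is a whole function, so direct dynamic programming has exponentially many states. We write the regret as the minimum over shadow prices of a sum of nonnegative convex functions. We then show that $O(\varepsilon^{-2}\log L)$ bits suffice to summarize this sum. To our knowledge, this is the first approximation scheme for minimax regret in a partially identified pricing problem with inventory.

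Third, we prove that no polynomial-time method has a purely multiplicative constant-factor guarantee unless P = NP (Theorem 3). This rules out such a guarantee for every efficient modification of the Bellman recursion.

### 1.2 Related Literature

***Offline RL and partial identification.*** Guarantees for pessimistic offline learning depend on coverage of the comparator policy (Jin et al., 2021). Minimax regret is a standard criterion in static partially identified problems (Manski, 2007). In dynamic problems it lacks the recursion available for worst-case value (Iyengar, 2005; Alvarez and Ferrando, 2026). Ahmed et al. (2013) and Rigter et al. (2021) develop planning methods for it, and Engelen et al. (2026) prove that exact minimization is hard in general rectangular models. Chen et al. (2026) study its sample complexity in inventory control, over deterministic Markov policies. Our benchmark ranges over all policies, and our hardness result concerns approximation within the pricing model.

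***Dynamic pricing.*** Bergemann and Schlag (2008), Eren and Maglaras (2010) and Bahamou et al. (2024) solve robust pricing problems without a binding inventory. Anunrojwong et al. (2024) study the trade-off between robustness criteria for a single sale. With inventory, Ball and Queyranne (2009) and Ma et al. (2021) obtain optimal competitive ratios when nothing is known about future demand. Lan et al. (2008) obtain optimal booking limits given bounds on each fare class's total demand, when the class of each request is visible. Here every period has its own demand information, and the firm sees only the response to its own price.

***Techniques.*** We use the deterministic revenue bound of Gallego and van Ryzin (1994). Following a simulated guide is an idea of Krasovskii and Subbotin (1988), related to approachability (Blackwell, 1956; Vieille, 1992). Our implementation borrows biased importance weighting from Auer et al. (2002) and the weight update of Cesa-Bianchi et al. (2007). As in Lattimore and Szepesvári (2020), the estimator and the sampling distribution are optimized together.

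Our summary combines sampling against an adaptive opponent (Ben-Eliezer and Yogev, 2020) with the top-down q-digest of Gupta et al. (2024), who observed that its full nodes have a short description. Lübbecke et al. (2016) give approximation schemes for optimal online guarantees in scheduling.

Section 2 sets up the model, Section 3 introduces the game, and Section 4 presents the policy and its limits. Section 5 is a discussion. Proofs appear in the Supplemental Materials.

## 2 Models and Assumptions

### 2.1 Background

The prices are $0<a_1<\dots<a_K\le1$, and the initial inventory is $X_1=L$. In period $t=1,\dots,T$, the firm posts $A_t$, faces demand $D_t$, and sells $\min(D_t,X_t)$. There is no replenishment.

Demand is an integer at most $B$, and we divide all quantities by $B$. Thus $D_t\in\{0,1/B,\dots,1\}$. With at most one buyer per period, $L$ is the number of items. Except in Theorem 3, we take $2\le L\le T$. Stock beyond $T$ is never used, and if $L<2$ every policy has regret below 2.

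**Assumption 1 (Demand model).** *Given $A_t=a_k$, the demand $D_t$ has law $F_{t,k}$, independently of the past.*

**Assumption 2 (Monotonicity).** *$F_{t,k}$ stochastically dominates $F_{t,k+1}$ for all $t$ and $k<K$.*

These are the assumptions of Bian, Wang and Qi (2024). Nothing links the laws of different periods.

Policies may randomize and use the history. They may also close sales for a period. This is only a convenience: posting $a_K$ instead, and otherwise acting as before, can only replace later sales by at least as many sales at the top price.

The offline data are $N$ independent trajectories of prices and demands, generated by a behavior policy. Let $\mathcal O_t$ be the set of $k$ for which that policy posts $a_k$ in period $t$ with positive probability. The *identified set* $\mathcal F$ consists of all monotone models that agree with the true model at every $(t,k)$ with $k\in\mathcal O_t$.

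Write $V^\pi(F)$ for the expected revenue of $\pi$, and $V^*(F)=\max_\pi V^\pi(F)$. Define
$$
\underline V(\pi)=\inf_{F\in\mathcal F}V^\pi(F),\qquad
\mu(\pi)=\sup_{F\in\mathcal F}\,[V^*(F)-V^\pi(F)],\qquad
\mu^*(v)=\inf\{\mu(\pi):\underline V(\pi)\ge v\}.
$$
The *minimax regret* is $\mu^*=\mu^*(0)$. The curve $\mu^*(v)$ runs from the opportunist, at $v=0$, to the pessimist, at the largest feasible $v$.

The data have the same law under every $F\in\mathcal F$, so a learning method applied to random data is itself a randomized policy. Its worst-case expected regret is therefore at least $\mu^*$, whatever $N$ is.

### 2.2 Baseline Methods and Their Limitations

Both rules of Bian, Wang and Qi (2024) work backward in time and attach an interval of Q-values to each price. The pessimistic rule maximizes the lower endpoint. The opportunistic rule minimizes the gap between the largest upper endpoint among the other prices and its own lower endpoint. Both pass the chosen price's lower endpoint to the preceding period. We apply them with exact identification intervals.

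**Proposition 1.** *For every $\delta\in(0,1/2)$ and integer $L\ge2$, there is an instance with three prices and $T=2L$ in which $\mu^*\le\delta L$, while both rules have worst-case regret $(1-\delta)L$.*

Both rules can thus lose almost all attainable revenue when another policy is sure to lose almost none.

## 3 An Announced-Demand Framework

### 3.1 Motivations

Suppose nature draws each period's demand curve from a lottery. The firm does not see the draw, so it effectively faces the average curve. The informed seller does see it. We therefore let nature reveal the average to the firm, and credit the informed seller with the most favorable lottery consistent with that average. Theorem 1 shows that this disclosure costs nature only a lower-order amount.

### 3.2 The Game and Its Value

A *band* is a set
$$
\Omega_t=\{d\in\mathbb R^K:\ \underline d_t\le d\le\overline d_t,\ d_1\ge\dots\ge d_K\},
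$$
where $\underline d_t\le\overline d_t$ are nonincreasing vectors in $[0,1]^K$. The *identified band* consists of the nonincreasing vectors in $[0,1]^K$ that equal the true mean demand on $\mathcal O_t$.

For a shadow price $c\ge0$, a curve $e\in\Omega_t$ and a quantity $q\in[0,1]$, put
$$
\begin{aligned}
H(d,c)&=\max_k\,(a_k-c)^+d_k,\\
h_t(e,c)&=\max\{\mathbb E H(d,c):\ d\text{ random in }\Omega_t,\ \mathbb Ed\le e\},\\
r(e,q)&=\min_{c\ge0}\,[cq+H(e,c)].
\end{aligned}
$$
By duality, $r(e,q)$ is the best expected revenue from a random price whose expected demand under $e$ is at most $q$.

The function $h_t$ is given by a small linear program. Label each outcome $d$ by its best action $j\in\{0,\dots,K\}$, where $0$ means closing, and merge outcomes with the same label. This gives
$$
h_t(e,c)=\max\Big\{\sum_{j\ge1}(a_j-c)y^j_j:\ w\ge0,\ \sum_jw_j=1,\ y^j\in w_j\Omega_t,\ \sum_jy^j\le e\Big\}.\tag{1}
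$$
We call $(w,y)$ a *lottery* with mean $\sum_jy^j$. With probability $w_j$, it draws the curve $y^j/w_j$ and recommends action $j$.

The following facts are immediate.

- Both $H$ and $h_t$ take values in $[0,1]$ and are nondecreasing in the curve. They are convex and nonincreasing in $c$, and vanish for $c\ge1$. Also $h_t\ge H$.
- $H$ is 1-Lipschitz in $c$, and in $d$ for the maximum norm.
- $0\le r(e,q)\le q$, and $r$ is nondecreasing and 1-Lipschitz in $q$.

In any period, expected revenue minus $c$ times expected sales is at most $H(d_t,c)$, where $d_t$ is the mean demand curve. Hence
$$
V^*(F)\le cL+\sum_tH(d_t,c)\qquad\text{for all }c\ge0.\tag{2}
$$

**Definition 1 (Announced-demand game).** In period $t$, nature announces $e_t\in\Omega_t$. The seller then chooses $q_t\in[0,1]$, subject to $\sum_tq_t\le L$, and earns $r_t=r(e_t,q_t)$. The final loss is
$$
\mathcal L=\min_{c\ge0}\Big[cL+\sum_th_t(e_t,c)\Big]-\sum_tr_t.\tag{3}
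$$
Let $\Gamma(v)$ be the infimum of the worst-case loss over deterministic strategies that always earn at least $v$. It is $+\infty$ if there are none.

**Example 1.** Take $L=T$ and prices $1/2$ and $1$. A buyer surely accepts $1/2$, and price $1$ is unobserved. For $e=(1,x)$, we have $h_t(e,0)=(1+x)/2$ and $r(e,1)=\max(1/2,x)$. Inventory does not bind, nature chooses $x=1/2$, and $\Gamma(0)=T/4$.

Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Let $\Gamma$ be formed from the identified bands. For every $v$,*
$$
\Gamma(v)\le\mu^*(v)+\tfrac12\sqrt L,
\qquad
\mu^*\big(v-C\sqrt{KL\log L}\big)\le\Gamma(v)+C\sqrt{KL\log L}.
$$
*In particular, $|\mu^*-\Gamma(0)|\le C\sqrt{KL\log L}$.*

The theorem needs no coverage, stationarity or nondegeneracy condition. It determines the cost of missing prices, including its leading constant, whenever that cost is of larger order than $\sqrt{KL\log L}$.

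## 4 A Minimax-Regret Strategy

The policy has two parts. A *guide* plays the announced-demand game, and a pricing rule chooses announcements and real prices so as to keep pace with it. Sections 4.1 and 4.2 apply to arbitrary bands.

Fix a power of two $m$ with $4\le m\le2L$. Unless stated otherwise, $m$ is the largest such power, so $m>L$. Let $\mathcal C=\{1/m,2/m,\dots,1\}$, and let $\mathcal L_m$ be (3) with $c$ restricted to $\mathcal C$. Rounding $c$ up, and taking $c=1$, give
$$
\mathcal L_m\le\mathcal L+L/m,\qquad\mathcal L_m\le L.\tag{4}
$$

Only a few announcements are needed. For $\lambda,s\in\{0,1/T,\dots,1\}$, define
$$
e^{\lambda,s}_k=\begin{cases}\min\{\overline d_{tk},\ s/(a_k-\lambda)\},&a_k>\lambda,\\ \overline d_{tk},&a_k\le\lambda.\end{cases}
$$
Let $\mathcal E_t$ be the set of these curves that lie in $\Omega_t$.

A *guide* is a possibly randomized rule that answers each $e_t\in\mathcal E_t$ with $q_t\in[0,1]$ and $r_t\in[0,r(e_t,q_t)]$, keeping $\sum_tq_t\le L$. It *guarantees $(\ell,v)$* if $\mathbb E\mathcal L_m\le\ell$ and $\mathbb E\sum_tr_t\ge v$, however the announcements are chosen from the past.

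### 4.1 Computing a Guide

**Lemma 1 (Decomposition).** *Let $\rho_t(c)=h_t(e_t,c)+cq_t-r_t$, and let $x=L-\sum_tq_t$ be the unsold stock. Each $\rho_t$ is convex with values in $[0,2]$ on $[0,1]$, and*
$$
\mathcal L_m=\min_{c\in\mathcal C}\Big[\sum_t\rho_t(c)+cx\Big].
$$

This follows by rearranging (3) and using $r_t\le cq_t+H(e_t,c)\le cq_t+h_t(e_t,c)$.

Nonnegativity is the useful property. Given a target loss $G$, a shadow price whose running sum is well above $G$ can never recover and may be forgotten. The remaining sums are needed only to accuracy of order $\varepsilon G$.

***A short summary of the past.*** Fix $\varepsilon\in(0,1/2]$ and an integer $G\ge1$. Set
$$
\Lambda=2\log_2m+2,\qquad\tau=\frac{\varepsilon^2G}{4\Lambda},\qquad J=\Big\lfloor\frac{(1+2\varepsilon)G}{\tau}\Big\rfloor\le\frac{8\Lambda}{\varepsilon^2}.
$$
Let $c_t$ minimize $\rho_t$ on $\mathcal C$. Then $\rho_t$ is the sum of the nonnegative monotone functions
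$$
\rho_t^{\uparrow}(c)=\rho_t(\max(c,c_t)),\qquad
\rho_t^{\downarrow}(c)=\rho_t(\min(c,c_t))-\rho_t(c_t).
$$
Draw a fresh $U_t$ uniformly from $[0,1)$. The function $\lfloor\rho_t^{\uparrow}(c)/\tau+U_t\rfloor$ is a sum of unit steps $\mathbf 1(c\ge c')$ with $c'\in\mathcal C$.

We store these steps in a complete binary tree whose leaves are the points of $\mathcal C$ in order, with an infinite path attached below each leaf. Label each node by its smallest descendant leaf, and each node of an attached path by the leaf above it. A step at $c'$ occupies the first free node on the path from the root through leaf $c'$. The steps of one period are inserted in increasing order of $c'$.

Let $\hat n^{\uparrow}(c)$ be the number of occupied nodes with label at most $c$. Call $c$ *alive* if $\hat n^{\uparrow}(c)\le J$. The *summary* records only the alive points and the occupied nodes with alive labels. A mirror-image construction for $\rho^{\downarrow}_t$ gives $\hat n^{\downarrow}$ and a second summary.

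**Algorithm 1 (Planning).** For $G=1,2,\dots,\lceil2L\rceil+4$:

1. Form a stochastic game whose state consists of the period, the total quantity, the total revenue and the two summaries.
2. In period $t$, nature picks $e_t\in\mathcal E_t$. The seller then picks a feasible multiple $q_t$ of $1/T$. Let $r_t$ be $r(e_t,q_t)$ rounded down to a multiple of $1/T$. Draw $U_t$ and update the summaries.
3. Declare a final state a *success* if $\sum_tr_t\ge v-2$ and some $c\in\mathcal C$ satisfies
$$\tau\,[\hat n^{\uparrow}(c)+\hat n^{\downarrow}(c)]+cx\le(1+2\varepsilon)G.$$
4. Maximize the worst-case success probability by backward induction. If it is at least $1-1/m$, return the maximizing strategy.

**Lemma 2 (Planning).** *If $\Gamma(v)<\infty$, Algorithm 1 returns a guide that guarantees*
$$
\big((1+8\varepsilon)\Gamma(v)+20+7L/m,\ \ v-2-L/m\big).
$$
*Its running time is $m^{O(1/\varepsilon^2)}$ times a polynomial in the input length.*

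### 4.2 From a Guide to Prices

The firm cannot observe the informed seller's profit $H(d_t,c)$, which is nonlinear in the whole demand curve. The next lemma bounds this profit by affine functions, which can be estimated from one posted price. On average, their slopes are large only at prices that the firm posts often.

**Lemma 3 (One period).** *Fix $t$, weights $\nu_c>0$ for $c\in\mathcal C$, and $\lambda\ge0$. Put $\omega_k=(a_k-\lambda)^+$. Linear programming yields $e\in\mathcal E_t$, numbers $\sigma_k\ge0$ with $\sum_k\sigma_k\le1$, and functions $\phi_c(d)=b_c+g_c\cdot(d-\underline d_t)$ with $b_c\in[0,1]$ and $g_c\in[0,1]^K$, such that for all $d\in\Omega_t$:*

*(i) $H(d,c)\le\phi_c(d)$ for every $c\in\mathcal C$;*

*(ii) $\sum_c\nu_cg_{ck}\le\sigma_k\omega_k$ for every $k$;*

*(iii) $\sum_c\nu_c\phi_c(d)-\sum_k\sigma_k\omega_kd_k\le\sum_c\nu_ch_t(e,c)-H(e,\lambda)+2/T$.*

Let $\eta$ be a rational number within a factor two of $\sqrt{\log L/(KL)}$. Put $\gamma=9K\eta$ and $\beta=1-\gamma$. We assume $\gamma\le1/2$. Otherwise $L\le C\sqrt{KL\log L}$, and any policy meets the guarantees below.

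**Algorithm 2 (Pricing).** Start with weights $W^{\mathsf q}=W^{\mathsf r}=1$ and $W^c=1$ for $c\in\mathcal C$. In each period $t$, while stock remains:

1. Set $\theta=W^{\mathsf r}+\sum_cW^c$, $\nu_c=W^c/\theta$, and the bid price $\lambda=W^{\mathsf q}/\theta$.
2. Apply Lemma 3. Announce its curve $e_t$ to the guide and receive $(q_t,r_t)$.
3. Post each $a_k>\lambda$ with probability $p_k=\beta\sigma_k+9\eta$. Close with the remaining probability.
4. If $a_k$ was posted, set $R_t=a_kD_t$ and $\xi_c=g_{ck}(D_t-\underline d_{tk})/p_k$. Otherwise set $D_t=R_t=\xi_c=0$.
5. Compute
$$
z^{\mathsf q}=D_t-\beta q_t,\qquad z^{\mathsf r}=\beta r_t-R_t,\qquad
z^c=\beta\,[b_c+\xi_c+9\eta\xi_c^2-h_t(e_t,c)]+z^{\mathsf r}.
$$
6. Multiply each weight $W^i$ by $1+\eta z^i$. Round it up to $O(\log T)$ significant bits, increasing it by a factor of at most $1+1/T$.

Sales equal demand until the stock runs out, so the rule needs only the firm's own sales.

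**Lemma 4 (Tracking).** *Suppose the guide guarantees $(\ell,v)$, and let $\pi$ be the policy of Algorithm 2. Every $F$ whose mean curves lie in the bands satisfies*
$$
V^*(F)-V^\pi(F)\le\ell+C\sqrt{KL\log L},\qquad V^\pi(F)\ge v-C\sqrt{KL\log L}.
$$

### 4.3 Guarantees from Offline Data

Let $N_{tk}$ be the number of records with price $a_k$ in period $t$, and let $\hat d_{tk}$ be their average demand. Fix $\alpha\in(0,1)$. Put
$$
\delta_{tk}=\sqrt{\frac{\log(2TK/\alpha)}{2N_{tk}}},\qquad
\Delta_N=2\sum_t\max_{k:N_{tk}>0}\delta_{tk},\qquad
\kappa_N=\sum_t\sum_{k\in\mathcal O_t}\big(1-\mathbb P(A_t=a_k)\big)^N,
$$
where $\mathbb P$ refers to the behavior policy. The radii may be rounded up to rational numbers. The estimated band has lower and upper endpoints
$$
\max\Big\{0,\max_{j\ge k}(\hat d_{tj}-\delta_{tj})\Big\},\qquad
\min\Big\{1,\min_{j\le k}(\hat d_{tj}+\delta_{tj})\Big\},
$$
where $j$ ranges over prices with $N_{tj}>0$.

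Run Algorithm 1 on these bands with floor $v-\Delta_N$ and accuracy $\varepsilon/8$, and give the resulting guide to Algorithm 2. Call this policy $\hat\pi_v$. If a band is empty or no guide is returned, use any policy.

**Theorem 2.** *Let $\varepsilon\in(0,1]$. With probability at least $1-\alpha-\kappa_N$, for every $v$ with $\mu^*(v)<\infty$,*
$$
\begin{aligned}
\mu(\hat\pi_v)&\le(1+\varepsilon)\,\mu^*(v)+C\big(\sqrt{KL\log L}+\Delta_N\big),\\
\underline V(\hat\pi_v)&\ge v-C\big(\sqrt{KL\log L}+\Delta_N\big).
\end{aligned}
$$
*Computing and running $\hat\pi_v$ takes time $L^{O(1/\varepsilon^2)}$ times a polynomial in the input length. If the mean demands at observed prices are known, the bounds hold with certainty and with $\Delta_N=0$.*

The three terms have separate sources. The first is, up to $1+\varepsilon$, the loss that missing prices force on any method. The second comes from randomness during the season. The third is estimation error, which vanishes as $N$ grows.

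**Remark 1.** One can instead take $m\asymp\log L$ and $\varepsilon^2\asymp\log\log L/\log L$ in Lemma 2. The running time is then a fixed polynomial. The worst-case regret is $\mu^*+o(L)$ whenever $K\log L=o(L)$ and $\Delta_N=o(L)$.

### 4.4 The Need for an Additive Term

**Theorem 3.** *Fix any $\chi\ge1$. Unless P = NP, no polynomial-time algorithm can compute the first-period price distribution of a policy with $\mu(\pi)\le\chi\mu^*$, given the exact demand laws at observed prices. This holds even if $T=5$, only one price is ever unobserved, and inventory and demands are written in unary. Sampling such a first price in polynomial time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

In the hard instances, one period's demand can take most of the stock. The unidentified demand laws encode assignments to a system of equations, and the value of one extra unit measures how many equations hold. Theorem 2 shows that this difficulty has only a lower-order effect when the stock is large relative to one period's demand.

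## 5 Discussion

***Pessimism versus opportunism.*** The two attitudes are the ends of the curve $\mu^*(v)$, which Theorem 1 characterizes and Theorem 2 nearly attains. Proposition 1 shows why opportunism must concern the whole season. A rule that values the future at its worst will not save stock for an opportunity that may come later.

***Scope.*** The guarantees are informative when $L$ is large compared with $K\log L$. The term $\Delta_N$ depends on the least-sampled observed price in each period, and we do not claim that it is optimal. The exponent in the planning time is large, so Theorem 2 is a complexity result and we report no numerical study. Lemma 4 accepts any guide, including a cheaper heuristic one.

***Open questions.*** We do not know whether planning can be made polynomial in $1/\varepsilon$. With several resources the shadow price is a vector, and our one-dimensional summary would need a replacement.

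---

# Supplemental Materials

## 6 Proofs

### 6.1 Proof of Proposition 1

Take unit demand and prices $\delta/2,\delta,1$. In the first $L$ periods all prices are observed, with sale probabilities $1,1,0$. In the last $L$ periods only $\delta/2$ is observed, and it sells surely.

The pessimistic rule values each unit entering the second half at $\delta/2$. For the opportunistic rule, suppose the continuation value is zero in a period of the second half. The three Q-intervals are $\{\delta/2\}$, $[0,\delta]$ and $[0,1]$, with maximal regrets $1-\delta/2$, $1$ and $\delta$. The rule posts 1 and passes back zero. By induction, it values all stock entering the second half at zero.

The first half has no ambiguity, and both salvage values are below $\delta$. Hence both rules sell all $L$ units at price $\delta$. If every late buyer accepts price 1, their regret is $(1-\delta)L$.

Always posting 1 captures every possible sale at that price. Sales at other prices bring at most $\delta L$ in total, so $\mu^*\le\delta L$. ∎

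### 6.2 Proof of Lemma 2

***Size of the game.*** Consider the summary for $\hat n^{\uparrow}$. The alive points form an initial segment of $\mathcal C$, which only shrinks. Labels do not decrease along a path from the root. Hence the recorded nodes form an ancestor-closed set, and there are at most $J$ of them.

A binary tree has at most $4^j$ ancestor-closed sets of size $j$, by the Catalan bound. There are therefore at most $(m+1)4^{J+1}=m^{O(1/\varepsilon^2)}$ summaries.

The summary determines $\hat n^{\uparrow}$ at alive points. It also determines its own update. On the path of a new step, the nodes with alive labels come first. If one of them is free, the step takes the first free one. Otherwise the step affects no alive count.

The same holds for $\hat n^{\downarrow}$. A point that witnesses success is alive in both summaries, so success depends only on the final state.

Quantity and revenue each take $O(T^2)$ values, and $|\mathcal E_t|\le(T+1)^2$. The values $h_t(e,c)$ come from (1). The draw $U_t$ has at most $2m+1$ distinct effects, each inserting $O(\Lambda/\varepsilon^2)$ steps. This gives the running time.

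***Accuracy of the summaries.*** Let $n(c)=\sum_t\lfloor\rho^{\uparrow}_t(c)/\tau+U_t\rfloor$ be the exact number of steps counted at $c$. A step at $c'$ has label at most $c'$. It is wrongly counted at $c<c'$ only if it occupies a proper ancestor of leaf $c$. Thus
$$
n(c)\le\hat n^{\uparrow}(c)\le n(c)+\log_2m.
$$

For $y\ge0$, the variable $\lfloor y+U_t\rfloor$ is an integer plus a Bernoulli variable and has mean $y$. Hence, for $|u|\le1$,
$$
\mathbb E\exp(u\lfloor y+U_t\rfloor)\le\exp\big((\exp(u)-1)y\big)\le\exp\big((u+u^2)y\big).
$$
Put $\bar n(c)=\sum_t\rho_t^{\uparrow}(c)/\tau$. Since $\rho_t$ is fixed before $U_t$ is drawn, iterated conditioning gives
$$
\mathbb E\exp\big(un(c)-(u+u^2)\bar n(c)\big)\le1
$$
under any strategies. Taking $u=\pm\varepsilon$ and applying Markov's inequality,
$$
\mathbb P\big(|n(c)-\bar n(c)|>\varepsilon\bar n(c)+\Lambda/\varepsilon\big)\le2\exp(-\Lambda).
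$$

Take a union bound over $c$ and the two trees. Note that $4m\exp(-\Lambda)\le1/m$ and $2\tau(\Lambda/\varepsilon+\log_2m)\le\varepsilon G$. With probability at least $1-1/m$,
$$
\Big|\tau[\hat n^{\uparrow}(c)+\hat n^{\downarrow}(c)]-\sum_t\rho_t(c)\Big|
\le\varepsilon\sum_t\rho_t(c)+\varepsilon G
\qquad\text{for all }c\in\mathcal C.\tag{5}
$$

***The algorithm stops by a small target.*** Take a strategy that always earns at least $v$ and loses at most $\Gamma(v)+1$. Round its quantities and revenues down to multiples of $1/T$. This costs at most 2 in total revenue. By (4), the rounded strategy has $\mathcal L_m\le\Gamma(v)+3+L/m$.

If $G$ is at least this number, Lemma 1 shows that (5) implies success. No history-dependent strategy can guarantee more than the backward-induction value, so that value is at least $1-1/m$. The algorithm therefore stops with
$$
G\le\Gamma(v)+4+L/m\le2L+4.
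$$

***Quality of the returned guide.*** With probability at least $1-2/m$, both success and (5) hold. At the witnessing point,
$$
(1-\varepsilon)\Big[\sum_t\rho_t(c)+cx\Big]\le(1+3\varepsilon)G,
$$
so $\mathcal L_m\le(1+8\varepsilon)G$. Since $\mathcal L_m\le L$ always,
$$
\mathbb E\mathcal L_m\le(1+8\varepsilon)G+2L/m\le(1+8\varepsilon)\Gamma(v)+20+7L/m.
$$
Revenue is nonnegative, and it is at least $v-2$ on success. Since $v\le L$, its expectation is at least $v-2-L/m$. ∎

### 6.3 Proof of Lemma 3

We omit the index $t$. Consider the following linear program. Its variables are one lottery $(w^c,y^c)$ for each $c\in\mathcal C$, a vector $x\ge0$ and a number $s\ge0$:
$$
\begin{aligned}
\text{maximize}\quad&\sum_c\nu_c\sum_{j\ge1}(a_j-c)y^{c,j}_j-s\\
\text{subject to}\quad&\sum_jy^{c,j}\le\underline d+x\quad(c\in\mathcal C),\\
&\omega_k(\underline d_k+x_k)\le s\quad(k\le K).
\end{aligned}
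$$
It is feasible and bounded. Call its value $\Theta$.

Attach optimal multipliers $\nu_cg_c\ge0$ and $\sigma_k\ge0$ to the displayed constraints. The supremum of the Lagrangian over $x$ and $s$ is finite, which gives (ii) and $\sum_k\sigma_k\le1$. Maximizing over the lotteries gives
$$
\Theta=\sum_c\nu_cb_c-\sum_k\sigma_k\omega_k\underline d_k,
\qquad
b_c=\max_{d\in\Omega}\,[H(d,c)-g_c\cdot(d-\underline d)]\in[0,1].
$$
In particular, (i) holds.

Now replace each $g_{ck}$ by $\min(g_{ck},1)$, keeping $b_c$. This preserves (ii). To see that it preserves (i), fix $c$ and $d$, and suppose $S=\{k:g_{ck}>1\}$ is nonempty. Let $u=\max_{k\in S}(d_k-\underline d_k)$. The curve $d'=\max(d-u\mathbf 1,\underline d)$ lies in $\Omega$ and equals $\underline d$ on $S$. Therefore
$$
H(d,c)\le H(d',c)+u\le b_c+\sum_{k\notin S}g_{ck}(d_k-\underline d_k)+\sum_{k\in S}(d_k-\underline d_k),
$$
which is (i) for the truncated slopes.

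By (ii) and $d\ge\underline d$, the left side of (iii) is at most $\Theta$. Let $e^0$ be the coordinatewise maximum of the means of the optimal lotteries. A band is convex and closed under maxima, so $e^0\in\Omega$. The constraints give $H(e^0,\lambda)\le s$, and hence
$$
\Theta\le\sum_c\nu_ch(e^0,c)-H(e^0,\lambda).
$$

Finally, round $\min(\lambda,1)$ up to a multiple $\lambda'$ of $1/T$. Round $H(e^0,\lambda')$ up to a multiple $s'$ of $1/T$. Then $e=e^{\lambda',s'}$ is nonincreasing and $e^0\le e\le\overline d$. So $e\in\mathcal E$ and $h(e,c)\ge h(e^0,c)$. Moreover,
$$
H(e,\lambda)\le H(e,\lambda')+1/T\le s'+1/T\le H(e^0,\lambda)+2/T.
$$
This proves (iii). ∎

### 6.4 Proof of Lemma 4

For the analysis, run Algorithm 2 for all $T$ periods with unlimited stock. The real run agrees with this one until stock runs out, so
$$
\text{real revenue}\ \ge\ \sum_tR_t-\Big(\sum_tD_t-L\Big)^+.\tag{6}
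$$
Let $d_t$ be the true mean curve. Let $\mathbb E_t$ condition on everything that precedes the draw of the period-$t$ price. We omit the index $t$ from quantities defined within a period, including inside sums over $t$.

Since $\eta\le1/18$ and $|\xi_c|\le1/(9\eta)$, every $|\eta z^i|$ is at most $1/3$. In particular, the weights stay positive.

***The total weight grows slowly.*** By (ii), $g_{ck}=0$ when $a_k\le\lambda$. Hence $b_c+\mathbb E_t\xi_c=\phi_c(d)$.

Because $D\in[0,1]$ and $0\le\underline d_k\le d_k$, the conditional mean of $(D-\underline d_k)^2$ at price $a_k$ is at most $d_k$. Using $g_{ck}^2\le g_{ck}$, (ii) and $p_k\ge\beta\sigma_k$,
$$
\beta\sum_c\nu_c\mathbb E_t\xi_c^2\le\beta\sum_{k:a_k>\lambda}\frac{\sigma_k\omega_kd_k}{p_k}\le\sum_k\omega_kd_k.
$$
On the other hand,
$$
\mathbb E_t(R-\lambda D)=\beta\sum_k\sigma_k\omega_kd_k+9\eta\sum_k\omega_kd_k.
$$
The profit from exploration thus offsets the variance term. With $r_t-\lambda q_t\le H(e_t,\lambda)$ and (iii), we obtain
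$$
\frac1\theta\,\mathbb E_t\sum_iW^iz^i
\le\beta\Big[\sum_c\nu_c\big(\phi_c(d)-h_t(e_t,c)\big)+H(e_t,\lambda)-\sum_k\sigma_k\omega_kd_k\Big]\le\frac2T.
$$
Since $\theta\le\sum_iW^i$, the expected total weight grows by a factor of at most $(1+2\eta/T)(1+1/T)$ per period, including rounding. The final weights therefore satisfy $\mathbb E\sum_iW^i\le(m+2)\exp(1+2\eta)$.

***The estimates are rarely too low.*** We use $\exp(u-u^2)\le1+u$ for $|u|\le1/2$. With $u=-\eta\xi_c$, it gives
$$
\mathbb E_t\exp(-\eta\xi_c-\eta^2\xi_c^2)\le\exp(-\eta\mathbb E_t\xi_c).
$$
Hence $Z^c=\exp\big(\eta\sum_t[\mathbb E_t\xi_c-\xi_c-\eta\xi_c^2]\big)$ has mean at most 1. Using the final weights, define
$$
Y=\frac1\eta\log\Big(1+\sum_iW^i+\sum_cZ^c\Big)\ge0.
$$
By Jensen's inequality, $\mathbb EY\le\eta^{-1}\log(7m)$. On every sample path, for all $i$ and $c$,
$$
\sum_t[z^i-\eta(z^i)^2]\le Y,
\qquad
\sum_t[\mathbb E_t\xi_c-\xi_c-\eta\xi_c^2]\le Y.\tag{7}
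$$

***Inventory and revenue.*** Since $(z^{\mathsf q})^2\le D_t+q_t$, (7) gives $(1-\eta)\sum_tD_t\le(\beta+\eta)L+Y$. As $\beta+\eta\le1-\eta$,
$$
\sum_tR_t\le\sum_tD_t\le L+2Y.\tag{8}
$$
Similarly, $(\beta-\eta)\sum_tr_t\le(1+\eta)\sum_tR_t+Y$. With $\sum_tr_t\le L$ and (8), this yields
$$
\sum_tR_t\ge\sum_tr_t-2\gamma L-2Y.\tag{9}
$$

***Regret.*** Fix $c$, and abbreviate $h=h_t(e_t,c)$ and $\phi=\phi_c(d_t)$. Write $z^c=y+y'$, where
$$
y=\beta(\xi_c+9\eta\xi_c^2),\qquad y'=\beta(b_c-h+r_t)-R_t.
$$
We have $|y|\le2\beta|\xi_c|$, $|y'|\le2$ and $b_c\le\phi$. Therefore
$$
(z^c)^2\le2y^2+2y'^2\le8\beta\xi_c^2+4(\phi+h+r_t+R_t).
$$
Substitute this into the first inequality of (7), and add $\beta$ times the second. The terms in $\xi_c$ and $\xi_c^2$ cancel, leaving
$$
\sum_t\big[\beta(\phi-h+r_t)-R_t-4\eta(\phi+h+r_t+R_t)\big]\le2Y.
$$

This holds for all $c$ simultaneously, so we may take the $c$ that attains $\mathcal L_m$. Put $\beta'=\beta-4\eta\in(0,1)$ and note that $\beta+4\eta\le1$. By (2) and (i),
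$$
\beta'V^*(F)\le cL+\beta'\sum_t\phi\le cL+\sum_th-\beta'\sum_tr_t+(1+4\eta)\sum_tR_t+2Y.
$$
Both $V^*(F)$ and $\sum_tr_t$ are at most $L$. Using (8) and $\gamma\ge9\eta$,
$$
V^*(F)-\sum_tR_t\le\mathcal L_m+2(\gamma+4\eta)L+4\eta(L+2Y)+2Y\le\mathcal L_m+4\gamma L+3Y.\tag{10}
$$

By (6) and (8), real revenue is at least $\sum_tR_t-2Y$. The announcements depend only on the past, so the guide's guarantee applies. Take expectations in (9) and (10). The lemma follows because $\gamma L$ and $\mathbb EY$ are both $O(\sqrt{KL\log L})$. ∎

### 6.5 Proof of Theorem 1

For the second inequality, suppose $\Gamma(v)<\infty$. Take a strategy with revenue at least $v$ and loss at most $\Gamma(v)+1$. By (4), it is a guide that guarantees $(\Gamma(v)+2,v)$. Now apply Lemma 4.

We prove the first inequality in three steps.

***Realizing mean curves.*** Fix $t$ and $k\notin\mathcal O_t$. Let $F^{\rm high}$ be the demand law at the nearest observed lower price, or the point mass at 1 if there is none. Let $F^{\rm low}$ be the law at the nearest observed higher price, or the point mass at 0 if there is none.

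Given $d\in\Omega_t$, assign to price $a_k$ the mixture of these two laws that has mean $d_k$. If their means coincide, stochastic dominance makes the laws equal. Keep the true laws at observed prices. The result satisfies Assumption 2 and is affine in $d$. Every sequence $d=(d_1,\dots,d_T)$ of curves in the bands thus defines a model $F^d\in\mathcal F$.

***Turning a policy into a strategy.*** Let $\underline V(\pi)\ge v$. After announcements $e_1,\dots,e_t$, let $q_t$ be the expected period-$t$ sales of $\pi$ under $F^e$. This does not depend on later announcements, and $\sum_tq_t\le L$.

The expected period-$t$ revenue of $\pi$ is at most $cq_t+H(e_t,c)$ for every $c\ge0$, so it is at most $r(e_t,q_t)$. Therefore
$$
\sum_tr_t\ge V^\pi(F^e)\ge v.\tag{11}
$$

***Bounding its loss.*** Fix the announcements, and let $\Phi$ be the minimum in (3). By (1) and linear programming duality, there are lotteries drawing a curve $d_t$ and an action $j_t$ such that
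$$
\mathbb Ed_t\le e_t,\qquad\sum_t\mathbb E\,d_{t,j_t}\le L,\qquad\sum_t\mathbb E\,a_{j_t}d_{t,j_t}=\Phi,
$$
where closing contributes zero. Draw these lotteries independently across periods.

We raise each $d_t$ to a curve $d_t'\in\Omega_t$ whose mean is exactly $e_t$. Omit $t$, set $d'_0=e_0=1$, and proceed through $k=1,\dots,K$. At an observed price, put $d'_k=d_k=e_k$. Otherwise put
$$
d'_k=d_k+u_k(d'_{k-1}-d_k),
$$
with the constant $u_k\in[0,1]$ chosen so that $\mathbb Ed'_k=e_k$. Such a constant exists because $\mathbb Ed_k\le e_k\le e_{k-1}=\mathbb Ed'_{k-1}$. By induction, $d_k\le d'_k\le d'_{k-1}$, so $d'\in\Omega$.

The value $V^\pi(F^d)$ is affine in each period's curve separately. By independence,
$$
\mathbb EV^\pi(F^{d'})=V^\pi(F^e).\tag{12}
$$

A seller who knows the draws can post $a_{j_t}$ with probability $d_{t,j_t}/d'_{t,j_t}$ and close otherwise, with $0/0=0$. Averaged over the draws, the resulting demands are independent and lie in $[0,1]$. Their sum $S$ satisfies $\operatorname{Var}S\le\mathbb ES\le L$.

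With unlimited stock, this seller earns $\Phi$ in expectation. The stock limit costs at most
$$
\mathbb E(S-L)^+\le\tfrac12\mathbb E|S-\mathbb ES|\le\tfrac12\sqrt L.
$$
Hence $\mathbb EV^*(F^{d'})\ge\Phi-\frac12\sqrt L$. With (11) and (12),
$$
\mathcal L=\Phi-\sum_tr_t\le\mathbb E\big[V^*(F^{d'})-V^\pi(F^{d'})\big]+\tfrac12\sqrt L\le\mu(\pi)+\tfrac12\sqrt L.
$$
Take the supremum over announcements and the infimum over $\pi$. ∎

### 6.6 Proof of Theorem 2

With probability at least $1-\kappa_N$, every price in every $\mathcal O_t$ appears in the data. Given the recorded period-$t$ prices, the period-$t$ demands are independent. Hoeffding's inequality and a union bound show that, with probability at least $1-\alpha$, every sample mean is within $\delta_{tk}$ of its true value. We work on the intersection of these events.

The estimated band $\widehat\Omega_t$ then contains the identified band $\Omega_t$. Their endpoints differ by at most $u_t=2\max_{k\in\mathcal O_t}\delta_{tk}$, and $\sum_tu_t=\Delta_N$. Let $\hat h_t$ and $\widehat\Gamma$ refer to the estimated bands. We claim that
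$$
\widehat\Gamma(v-\Delta_N)\le\Gamma(v)+2\Delta_N.\tag{13}
$$

For $d\in\widehat\Omega_t$, let $P_t(d)=\min(d+u_t\mathbf 1,\overline d_t)$, where $\overline d_t$ is the identified upper endpoint. Then $P_t(d)\in\Omega_t$ and $\|P_t(d)-d\|_\infty\le u_t$. Each coordinate of $P_t$ is concave and nondecreasing, so $\mathbb Ed\le e$ implies $\mathbb EP_t(d)\le P_t(e)$. It follows that
$$
\hat h_t(e,c)\le h_t(P_t(e),c)+u_t,\qquad r(e,q)\ge r(P_t(e),q)-u_t.
$$
Given a strategy for the identified bands, feed it $P_t(e_t)$ and copy its quantities. Revenue falls by at most $\Delta_N$, and loss rises by at most $2\Delta_N$. This proves (13).

By Theorem 1, $\widehat\Gamma(v-\Delta_N)\le\mu^*(v)+\frac12\sqrt L+2\Delta_N$. Every $F\in\mathcal F$ has its mean curves in the estimated bands. Both bounds now follow from Lemma 2, with accuracy $\varepsilon/8$ and $m>L$, and from Lemma 4. When the means are known, use the identified bands directly.

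Lemma 2 bounds the planning time. Each period of Algorithm 2 solves polynomially many linear programs of size polynomial in $m$ and $K$. The weights lie between $2^{-T}$ and $3^T$ and have $O(\log T)$ significant bits, so all numbers have polynomial length. ∎

### 6.7 Proof of Theorem 3

We use the gap form of Håstad (2001, Theorem 5.9). Fix an integer $M\ge2$ and $\epsilon>0$. Consider systems of equations $x_i+x_j+x_k=b$ over $\mathbb Z_M$, each in three distinct variables, with nonnegative weights summing to one. It is NP-hard to distinguish the following cases.

- YES: some assignment satisfies weight at least $1-\epsilon$.
- NO: every assignment satisfies weight at most $1/M+\epsilon$.

We may assume that $\chi$ is an integer. Take $M=1000\chi$ and $\epsilon=1/M$, and index the variables by $0,\dots,n-1$.

For three assignments $x^1,x^2,x^3$ with values in $\{0,\dots,M-1\}$, let $f$ be the weight of the equations with $x^1_i+x^2_j+x^3_k=b$ modulo $M$. Letting each variable copy one of the three assignments at random satisfies expected weight at least $f/27$. So in the NO case, every triple has $f\le\vartheta:=54/M$. In the YES case, some triple has $f\ge1/2$. In both cases, averaging over uniform assignments shows that some triple has $f\le1/M$.

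***The instance.*** We use integer quantities and unnormalized prices, which does not affect ratios of regrets. Let $S=3Mn^3$ and $L=S+4$. Each $s\in\{0,\dots,S-1\}$ has a unique representation
$$
s=3M(i+nj+n^2k)+y,\qquad0\le i,j,k<n,\quad0\le y<3M.
$$
Let $\psi(s)\in[0,1]$ be the weight of the equations on the ordered triple $(i,j,k)$ whose right side is $y$ modulo $M$. Define
$$
\Psi(u)=S+1+\sum_{u'=2}^{u}\psi(S+1-u'),\qquad u=1,\dots,S+1.
$$
The increments of $\Psi$ lie in $[0,1]$, while $\Psi(u)/u>1$ for $u\le S$. Hence $\Psi(u)/u$ is strictly decreasing, with values in $[1,S+1]$.

The menu consists of $a_1=\vartheta/n^3$, the prices $\Psi(u)/u$, and two top prices $P=(S+1)L$ and $P+\zeta$. Here $\zeta$ is defined by $\zeta L=1/(\chi Mn^3)$. Demand is as follows.

- In period 1, demand is 1 at $a_1$ and 0 at every other price.
- In period $1+t$, for $t=1,2,3$, let $I_t$ be uniform on $\{0,\dots,n-1\}$. Demand is $1+3Mn^{t-1}I_t$ at $P+\zeta$, and $M+3Mn^{t-1}I_t$ at every price below $P$. The price $P$ is unobserved.
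- In period 5, demand is $u$ at price $\Psi(u)/u$. It is $S+1$ at $a_1$ and 0 at the two top prices.

All specified laws are observed, and they are monotone in price. The instance has polynomial size with quantities in unary.

A law at $P$ in period $1+t$ is compatible with monotonicity exactly when it puts mass $1/n$ on each block $3Mn^{t-1}i+\{1,\dots,M\}$. Equivalently, demand at $P$ is
$$
1+3Mn^{t-1}I_t+x^t_{I_t}
$$
for a random assignment $x^t$ independent of $I_t$. The models in $\mathcal F$ therefore correspond to triples of independent random assignments. Write $\bar f$ for the expected value of $f$.

***Only the first decision matters.*** Use the same $(I_t,x^t)$ for all prices in a period. Whatever prices are posted, the stock entering period 5 is some $u\in[1,S+1]$, and the best final revenue is $\Psi(u)$. As noted in Section 2.1, we may ignore closing.

Consider one sample path, and change the price in one of periods 2–4 to $P$.

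- If the old price was below $P$, that period's revenue rises from at most $(S+1)L=P$ to at least $P$, and the final stock does not fall.
- If the old price was $P+\zeta$, each extra unit sold earns $P$ and lowers $\Psi$ by at most 1. The only loss is $\zeta$ per unit previously sold.

So posting $P$ in periods 2–4 and pricing optimally in period 5 loses at most $\zeta L$ against any policy with the same first decision.

Call the two policies of this form *sell* and *hold*, according to whether they post $a_1$ in period 1. They face total demand $3+s$ in periods 2–4, where
$$
s=3M(I_1+nI_2+n^2I_3)+x^1_{I_1}+x^2_{I_2}+x^3_{I_3}.
$$
The unit kept by *hold* is worth $\Psi(S+1-s)-\Psi(S-s)=\psi(s)$, and $\mathbb E\psi(s)=\bar f/n^3$. Thus *hold* earns $(\bar f-\vartheta)/n^3$ more than *sell* in expectation.

Consequently, a policy that posts $a_1$ first with probability $\sigma$ has regret at least
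$$
n^{-3}\big[\sigma(\bar f-\vartheta)^++(1-\sigma)(\vartheta-\bar f)^+\big]-\zeta L.\tag{14}
$$
For *sell* and *hold* themselves, the same expression with $+\zeta L$ is an upper bound.

***The first decision separates the cases.*** Suppose $\mu(\pi)\le\chi\mu^*$.

In the NO case, *sell* shows that $\mu^*\le\zeta L$. Applying (14) to a model with $\bar f\le1/M$ gives
$$
(1-\sigma)\frac{53}{M}\le\frac{\chi+1}{\chi M}\le\frac2M,
$$
so $\sigma>2/3$.

In the YES case, *hold* shows that $\mu^*\le55/(Mn^3)$. Applying (14) to a model with $\bar f\ge1/2$ gives
$$
\sigma\Big(\frac12-\frac{54}{M}\Big)\le\frac{56\chi}{M},
$$
so $\sigma<1/3$.

Computing $\sigma$ therefore decides an NP-hard problem, and sampling the first price decides it with error probability below $1/3$. ∎
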